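\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\sqrt{d}\,\mathcal{S}^{d-1}}

\begin{document}

\title{Finite Differences for Data Reconstruction,\\ with a Short Proof of Finite-Width Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parameters of a trained model can reveal the samples it was fitted to. Tansley, Makhlouf, Massart and Cartis made this quantitative for random feature models: beyond a finite width, with high probability, a minimizer of the reconstruction loss comes close to every training sample. We give a short and self-contained proof of their theorem, under the same assumptions. A finite-difference identity shows that a reconstruction which misses a sample is refuted by a single random neuron with probability bounded away from zero, and a union bound then refutes all such reconstructions at once. The proof needs no kernel, no universality theorem and no concentration of sums. It also shows that the width need only grow logarithmically with the relative size of the coefficients, where the original bound has a fourth power.
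\end{abstract}

\section{Introduction}

Models fitted to medical records or photographs are often published while the data are kept private. This protects the data only if they cannot be deduced from the published parameters. It is therefore useful to know how wide a model must be before its parameters determine its training set, and to have a transparent reason why they do.

Haim et al.\ \cite{haim} reconstructed training samples by writing the trained parameters as a linear combination of model gradients at unknown inputs, and solving for those inputs. Loo et al.\ \cite{loo} proved that this identifies the whole dataset in the infinite-width neural tangent kernel regime. For the random feature (RF) model \cite{rr}, with $n$ samples in dimension $d$, Iurada et al.\ \cite{iurada} studied what the span of the training features reveals at width $p\gg nd$. The result we revisit is the finite-width guarantee of Tansley, Makhlouf, Massart and Cartis \cite[Theorem 3.1]{tmmc} for minimizers of the reconstruction loss. Its proof first approximates the infinite-width kernel uniformly, using a net, Hoeffding's inequality, a gradient bound and an optimization of the net radius. It then converts the loss into a maximum mean discrepancy. Finally, it tests this discrepancy against approximate bump functions, whose existence comes from a universality theorem \cite{sun}.

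More is known when the activation is analytic and not a polynomial. Amir et al.\ \cite[Theorem 3.3]{amir} showed, using subanalytic geometry, that $2n(d+1)+1$ generic neurons then distinguish all signed measures with at most $n$ atoms, which gives exact recovery. Related dimension counts appear in \cite{barzilai} for kernel methods and in \cite{tc} for networks trained with weight decay. These arguments do not cover the whole class of activations in \cite{tmmc}, which need only have one bounded derivative. For that class we know of no proof other than the original one, and our goal is to give an elementary one.

The ideas we combine have separate histories. Applying a derivative or a difference in suitable directions, so as to remove all but one term from a sum of ridge functions, is classical \cite{ds,bp,pinkus}. Discarding a wrong hypothesis after one counterexample is the basic argument of realizable PAC learning \cite{behw}, and Lecu\'e and Mendelson \cite{lm} showed that a small-ball estimate suffices for sparse recovery by $\ell_0$-minimization. The view of neurons as witnesses is taken from \cite{amir}. From \cite{tmmc} we keep the use of a net and the observation that a missed sample is isolated from all other true and reconstructed points.

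This note contributes the following.
\begin{itemize}
\item We turn the ridge-function differencing argument into a Gaussian small-ball estimate that does not depend on the size of the terms removed.
\item We deduce \cite[Theorem 3.1]{tmmc} from this estimate by one union bound. The only outside facts used are the inequalities of Markov and Cauchy--Schwarz and a comparison of volumes.
\item The same proof gives a constant that does not depend on the coefficients, and a width requirement that is logarithmic in their relative size.
\end{itemize}

Section~\ref{sec:problem} sets up the reconstruction problem. Section~\ref{sec:theory} states the two lemmas and the theorem, and Section~\ref{sec:subspace} treats data in a subspace. The complete proofs are in Appendix~\ref{ap:proofs}. Appendix~\ref{ap:constant}, on which the theorem does not rely, checks that our union bound also yields the particular constant constructed in \cite{tmmc}.

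\section{Data reconstruction in random feature models}\label{sec:problem}

We use the setting of \cite{tmmc}. The training set consists of inputs $x_1,\dots,x_n\in\R^d$ and labels $y\in\R^n$. The RF model of width $p$ is $x\mapsto\varphi(x)^\top\theta$, where
\[
\varphi(x):=\frac1{\sqrt p}\big(\phi(v_k^\top x+b_k)\big)_{k=1}^p,\qquad v_k\sim\mathcal N(0,I_d/d),\quad b_k\sim\mathcal N(0,1),
\]
and all the $v_k$ and $b_k$ are independent.

\begin{assumption}\label{as:data}
The inputs belong to $\Sph$, and there is $\Delta>0$ with $\|x_i-x_j\|_2\ge\Delta$ whenever $i\ne j$.
\end{assumption}

\begin{assumption}\label{as:act}
The activation $\phi:\R\to\R$ is nonconstant and differentiable, with $|\phi|\le M$ and $|\phi'|\le L$.
\end{assumption}

Since bounded polynomials are constant, these are exactly the activations allowed in \cite{tmmc}. Constants said to depend on $\phi$ may involve $M$ and $L$.

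Let $\Phi$ have rows $\varphi(x_i)^\top$. As in \cite{tmmc}, we assume that $\Phi\Phi^\top$ is invertible and that training returns the minimum-norm interpolator
\begin{equation}\label{eq:theta}
\theta^*=\sum_{i=1}^n\alpha_i\varphi(x_i),\qquad \alpha:=(\Phi\Phi^\top)^{-1}y .
\end{equation}
A reconstruction is an optimal solution $(\hat X,\hat\alpha)$ of
\begin{equation}\label{prob:recon}\tag{P-recon}
\min_{\hat x_1,\dots,\hat x_n\in\Sph,\ \hat\alpha\in\R^n}\ \Big\|\theta^*-\sum_{i=1}^n\hat\alpha_i\varphi(\hat x_i)\Big\|_2^2 .
\end{equation}
The true data and coefficients are feasible, so by (\ref{eq:theta}) the optimal value is zero.

\section{Non-asymptotic recovery guarantees by finite differences}\label{sec:theory}

We regard the residual in (\ref{prob:recon}) as a function of the neuron. Write $w:=(\sqrt d\,v,b)$ and $\bar x:=(x/\sqrt d,1)$, so that $v^\top x+b=w^\top\bar x$. The neurons $w_1,\dots,w_p$ are then independent samples from the standard Gaussian measure $\gamma$ on $\R^{d+1}$. Put $m:=2n-1$. By a \emph{residual} we mean a function
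\begin{equation}\label{eq:residual}
F(w)=\sum_{i=0}^{m}\beta_i\,\phi(w^\top\bar z_i),\qquad \|\beta\|_1\le1,\quad z_0,\dots,z_m\in\Sph,
\end{equation}
together with its parameters $(\beta,Z)$. The first lemma says that an isolated term cannot be cancelled by the others.

\begin{lemma}\label{lem:smallball}
Let Assumption~\ref{as:act} hold. There is $\kappa\in(0,1)$, depending only on $\phi$, $n$ and $\Delta/\sqrt d$, such that every residual with $\beta_0\neq0$ and $\|z_i-z_0\|_2\ge\Delta$ for all $i\in[m]$ satisfies
\[
\gamma\{|F|>\kappa|\beta_0|\}\ge2\kappa .
\]
\end{lemma}

\begin{proof}[Proof sketch]
Differencing $F$ in a direction orthogonal to $\bar z_i$ deletes its $i$-th term. After $m$ such steps only a difference of the isolated term remains, so one of $2^m$ translates of $F$ is often large. See Appendix~\ref{ap:proofs} for the full argument.
\end{proof}

The second lemma passes from one residual to all of them.

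\begin{lemma}\label{lem:witness}
Let Assumption~\ref{as:act} hold and let $\tau,q>0$. Outside an event of probability at most
\[
\Big(1+\frac{2(M+L\sqrt{d/q})}{\tau}\Big)^{4nd}e^{-qp},
\]
no residual with $\gamma\{|F|>\tau\}\ge2q$ vanishes at all of $w_1,\dots,w_p$.
\end{lemma}

\begin{proof}[Proof sketch]
One neuron of moderate norm at which $|F|>\tau$ rules out $F$ and all nearby residuals. It is enough to find such a neuron for each point of a net; see Appendix~\ref{ap:proofs}.
\end{proof}

Together the lemmas give the recovery theorem.

\begin{theorem}[{\cite[Theorem 3.1]{tmmc}}]\label{thm:main}
Let Assumptions~\ref{as:data} and~\ref{as:act} hold. There is a constant $C>0$, which can be chosen to depend only on $(\phi,\Delta,d)$, or only on $(\phi,\Delta/\sqrt d,n)$, such that for every $\delta\in(0,1)$ the following holds with probability at least $1-\delta$. Whenever $\min_i|\alpha_i|\ge c>0$, the pair $(\hat X,\hat\alpha)$ solves (\ref{prob:recon}), and $R:=(\|\alpha\|_1+\|\hat\alpha\|_1)/c$ satisfies
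\begin{equation}\label{eq:width}
p\ge128\,C^2M^4(2d+1)R^4\left(\ln\frac{2+4d}{\delta}+\frac{2d}{2d+1}\ln\frac{24\,CLMR^2}{\sqrt d}\right),
\end{equation}
each $x_j$ satisfies $\|x_j-\hat x_i\|_2<\Delta$ for some $i\in[n]$.

Moreover, with $\kappa$ from Lemma~\ref{lem:smallball} and $K:=1+2(M+L)\kappa^{-3/2}$, condition (\ref{eq:width}) can be relaxed to
\begin{equation}\label{eq:logwidth}
p\ge\frac1\kappa\Big(4nd\,\ln\big(K\sqrt d\,R\big)+\ln\frac1\delta\Big).
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
A solution that misses $x_j$ gives a residual that vanishes at every neuron and has an isolated term with $|\beta_0|\ge1/R$. Lemmas~\ref{lem:smallball} and~\ref{lem:witness} exclude this. The details are in Appendix~\ref{ap:proofs}.
\end{proof}

Condition (\ref{eq:width}) is the one in \cite{tmmc}. The relaxation (\ref{eq:logwidth}) is an addition, and the upper bound on $\delta$ assumed there is not needed. The statement in \cite{tmmc} asks for some constant $C$ depending on $\Delta$. The constant built in its proof also depends on $\phi$, on $d$ and, through an approximation tolerance, on $R$. Ours is independent of $R$, and the theorem allows for $R$ being random. Our $\kappa$ is very small when $n$ or $\sqrt d/\Delta$ is large, so we do not claim that (\ref{eq:logwidth}) always improves numerically on (\ref{eq:width}) with the original constant. That version is recovered in Proposition~\ref{prop:constant}.

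\section{Recovery guarantees for data in a subspace}\label{sec:subspace}

The rescaling in \cite[Corollary 4.1]{tmmc} preserves the ratio $\Delta/\sqrt d$, so it now lowers the dimension without changing the constants.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose that the inputs lie in a subspace of dimension $r$, and restrict the $\hat x_i$ in (\ref{prob:recon}) to that subspace. Then the theorem holds with $r$ in place of $d$ in (\ref{eq:width}) and (\ref{eq:logwidth}), and with the same $\kappa$, $K$ and $C=C(\phi,\Delta/\sqrt d,n)$.
\end{corollary}

\begin{proof}
Let the columns of $U\in\R^{d\times r}$ be an orthonormal basis of the subspace. For $x$ in the subspace, put $x':=\sqrt{r/d}\,U^\top x$, and put $v':=\sqrt{d/r}\,U^\top v\sim\mathcal N(0,I_r/r)$. Then $v^\top x=v'^\top x'$, and $x\mapsto x'$ multiplies norms and distances by $\sqrt{r/d}$. Apply Theorem~\ref{thm:main} in dimension $r$ with $\Delta':=\sqrt{r/d}\,\Delta$, noting that $\Delta'/\sqrt r=\Delta/\sqrt d$.
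\end{proof}

\paragraph{Conclusion.}
An optimal reconstruction has to match the trained parameters at every neuron, so one neuron is enough to expose a wrong one. Finite differences show that such neurons have probability bounded away from zero, and finite-width recovery follows. As in \cite{tmmc}, the guarantee concerns exact minimizers and does not address how to compute them.

\appendix
\section{Proofs of the recovery results}\label{ap:proofs}

We use the standard volume bound. For any norm on $\R^k$, a subset of the unit ball with pairwise distances at least $\varepsilon$ has at most $(1+2/\varepsilon)^k$ points. Indeed, the open balls of radius $\varepsilon/2$ around these points are disjoint and lie in the ball of radius $1+\varepsilon/2$.

\begin{proof}[Proof of Lemma~\ref{lem:smallball}]
Let $Dg(s):=g(s+t)-g(s)$, where $t>0$ is chosen so that $D\phi\not\equiv0$. If $g$ is bounded and $D^2g\equiv0$, then $g(s+kt)=g(s)+k\,Dg(s)$ for all $k\in\mathbb N$, which forces $Dg\equiv0$. By induction, $D^m\phi\not\equiv0$. As $D^m\phi$ is continuous, there is $\eta\in(0,1]$, depending only on $\phi$ and $n$, with
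\[
\PP\big[\,|D^m\phi(G)|>\eta\,\big]\ge\eta\qquad\text{for }G\sim\mathcal N(0,2).
\]

For $i\in[m]$ define
\[
h_i:=t\left(\frac{\sqrt d\,(z_0-z_i)}{\|z_0-z_i\|_2^2},\ \frac12\right)\in\R^{d+1}.
\]
Since $\|z_0\|_2=\|z_i\|_2$, we have $h_i^\top\bar z_i=0$ and $h_i^\top\bar z_0=t$. So the operator $F\mapsto F(\cdot+h_i)-F$ annihilates the $i$-th term of (\ref{eq:residual}), and acts as $D$ on functions of $w^\top\bar z_0$. These $m$ operators commute. Applying all of them, and writing $h_I:=\sum_{i\in I}h_i$, gives
\begin{equation}\label{eq:identity}
\sum_{I\subseteq[m]}(-1)^{m-|I|}F(w+h_I)=\beta_0\,D^m\phi(w^\top\bar z_0).
\end{equation}

Let $w\sim\gamma$, so that $w^\top\bar z_0\sim\mathcal N(0,2)$, and let $A:=\{|F|>2^{-m}\eta|\beta_0|\}$. By (\ref{eq:identity}), with probability at least $\eta$, one of the $2^m$ points $w+h_I$ lies in $A$. Hence some $h=h_I$ satisfies
\[
2^{-m}\eta\le\PP[w+h\in A]=\E\big[\mathbf 1_A(w)\,e^{h^\top w-\|h\|_2^2/2}\big]\le\gamma(A)^{1/2}e^{\|h\|_2^2/2},
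\]
where the last step is Cauchy--Schwarz. Since $\|h\|_2^2\le m^2t^2(d/\Delta^2+1/4)$,
\[
\gamma(A)\ge4^{-m}\eta^2e^{-m^2t^2(d/\Delta^2+1/4)}=:2\kappa .
\]
Finally $\kappa\le2^{-m}\eta$, so $A\subseteq\{|F|>\kappa|\beta_0|\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
The parameters $(\beta,Z)$ of the residuals in question form a deterministic subset $\mathcal K$ of the unit ball of the norm $\max\{\|\beta\|_1,\max_i\|z_i\|_2/\sqrt d\}$, in dimension $2n(d+1)\le4nd$. For a neuron with $\|v\|_2^2\le1/q$, the value $F(w)$ is a Lipschitz function of $(\beta,Z)\in\mathcal K$ with constant $\Lambda:=M+L\sqrt{d/q}$. Take a maximal subset of $\mathcal K$ with pairwise distances at least $\tau/\Lambda$. This net has at most $(1+2\Lambda/\tau)^{4nd}$ points, and every point of $\mathcal K$ is within $\tau/\Lambda$ of one of them.

Call a neuron $w$ a \emph{witness} for a net point $\tilde F$ if $|\tilde F(w)|>\tau$ and $\|v\|_2^2\le1/q$. As $\E\|v\|_2^2=1$, Markov's inequality shows that a random neuron is a witness with probability at least $2q-q=q$. Thus $\tilde F$ has no witness among $w_1,\dots,w_p$ with probability at most $(1-q)^p\le e^{-qp}$. By the union bound, outside an event of the stated probability every net point has a witness. In that case, for $F\in\mathcal K$, a witness $w_k$ for its nearest net point gives $|F(w_k)|>\tau-\Lambda\cdot\tau/\Lambda=0$.
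\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define the deterministic number $R_0>0$ by $(K\sqrt d\,R_0)^{4nd}e^{-\kappa p}=\delta$. Then (\ref{eq:logwidth}) says exactly that $R\le R_0$. Since $R\ge\|\alpha\|_1/c\ge n$, we may assume $R_0\ge1$.

Suppose that a solution with $R\le R_0$ has $\|x_j-\hat x_i\|_2\ge\Delta$ for some $j$ and all $i$. Its loss is zero, so
\begin{equation}\label{eq:F}
F(w):=\frac1{cR}\sum_{i=1}^n\Big(\alpha_i\,\phi(v^\top x_i+b)-\hat\alpha_i\,\phi(v^\top\hat x_i+b)\Big)
\end{equation}
vanishes at $w_1,\dots,w_p$. Taking $z_0:=x_j$, this is a residual with $|\beta_0|\ge1/R_0$ whose other points are all at distance at least $\Delta$ from $z_0$. Lemma~\ref{lem:smallball} gives $\gamma\{|F|>\kappa/R_0\}\ge2\kappa$. By Lemma~\ref{lem:witness} with $\tau=\kappa/R_0$ and $q=\kappa$, no such $F$ exists outside an event of probability at most
\[
\Big(1+\frac{2R_0(M+L\sqrt{d/\kappa})}{\kappa}\Big)^{4nd}e^{-\kappa p}\le(K\sqrt d\,R_0)^{4nd}e^{-\kappa p}=\delta .
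\]
This proves recovery under (\ref{eq:logwidth}).

It remains to choose $C$. Since $(2d+1)\ln\frac{2+4d}\delta\ge2d\ln(4d)+\ln\frac1\delta$, condition (\ref{eq:width}) implies
\begin{equation}\label{eq:simplified}
p\ge128\,C^2M^4R^4\Big(2d\ln\big(96\,CLM\sqrt d\,R^2\big)+\ln\frac1\delta\Big).
\end{equation}
As $R\ge n\ge1$, this implies (\ref{eq:logwidth}) for every $C$ with $128\,C^2M^4\ge2/\kappa$ and $96\,CLM\ge K$. The least such $C$ depends only on $(\phi,\Delta/\sqrt d,n)$. The volume bound gives $n\le(1+2\sqrt d/\Delta)^d$, and taking the maximum over these $n$ gives a constant that depends only on $(\phi,\Delta,d)$.
\end{proof}

\section{Additional information on the constant}\label{ap:constant}

The proof in \cite{tmmc} treats $R$ as a fixed number $R_0$ and defines its constant as follows. Let $\mathcal H_\infty$ be the reproducing kernel Hilbert space of $k_\infty(x,z):=\E[\phi(w^\top\bar x)\phi(w^\top\bar z)]$ on $\Sph$. For each $j$, a function $g_j\in\mathcal H_\infty$ is chosen uniformly within $1/(4R_0)$ of a bump function that equals $1$ at $x_j$ and vanishes at distance at least $\Delta$ from $x_j$. Then $C:=\max_j\|g_j\|_{\mathcal H_\infty}^2$. Lemma~\ref{lem:witness} gives the guarantee for this value of $C$ too, again without approximating the kernel.

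\begin{proposition}\label{prop:constant}
Let Assumptions~\ref{as:data} and~\ref{as:act} hold, fix $R_0\ge n$ and $\delta\in(0,1)$, and let $g_j$ and $C$ be as above. Suppose that (\ref{eq:width}) holds with $R_0$ in place of $R$. Then, with probability at least $1-\delta$, every solution of (\ref{prob:recon}) with $R\le R_0$ has a point at distance less than $\Delta$ from each $x_j$.
\end{proposition}

\begin{proof}
We may assume $\Delta\le2\sqrt d$, since otherwise the conclusion is automatic. For any finite sum $F(w)=\sum_i\beta_i\phi(w^\top\bar z_i)$, the reproducing property and Cauchy--Schwarz give
\begin{equation}\label{eq:cs}
\Big|\sum_i\beta_ig_j(z_i)\Big|^2\le C\sum_{i,l}\beta_i\beta_lk_\infty(z_i,z_l)=C\,\E F(w)^2 .
\end{equation}
Applied to $\phi(v^\top x_j+b)$ and to $\phi(v^\top x_j+b)-\phi(-v^\top x_j+b)$, this yields $M\sqrt C\ge3/4$ and $L\sqrt C\ge1/4$.

Put $\tau:=1/(4\sqrt C R_0)$ and $q:=4\tau^2/M^2$. For the residual (\ref{eq:F}) of a solution that misses $x_j$, we have $|\sum_i\beta_ig_j(z_i)|\ge|\beta_0|-1/(4R_0)\ge3/(4R_0)$. Hence (\ref{eq:cs}) and $|F|\le M$ give
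\[
9\tau^2\le\int F^2\,d\gamma\le\tau^2+M^2\gamma\{|F|>\tau\},
\]
so $\gamma\{|F|>\tau\}\ge2q$. By Lemma~\ref{lem:witness}, the failure probability is at most $B^{4nd}e^{-qp}$, where
\[
B:=1+8M\sqrt C\,R_0+16\,CLM\sqrt d\,R_0^2\le96\,CLM\sqrt d\,R_0^2
\]
by the two lower bounds above. Also $1/q=4CM^2R_0^2\ge n$. So (\ref{eq:simplified}), with $R_0$ in place of $R$, gives
\[
qp\ge\frac8q\Big(2d\ln B+\ln\frac1\delta\Big)\ge4nd\ln B+\ln\frac1\delta ,
\]
and the failure probability is at most $\delta$.
\end{proof}

\end{document}
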